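# A short proof of local convergence for augmented Lagrangian methods with smooth penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noll and Thevenet showed that a class of smooth augmented Lagrangian methods for inequality constrained programs converges locally with linear speed, while the penalty parameter stays away from zero. The hypotheses are second-order sufficiency, strict complementarity, linear independence of the active gradients, and certain axioms on the penalty function $\phi$. We derive their theorem from one inequality for the gradient of the augmented Lagrangian, without an implicit function theorem or an analysis of the primal-dual Jacobian. The argument covers both of their models. It also shows that, for a small initial penalty parameter and a good initial multiplier, the parameter is reduced at most once. Like the original proof, ours uses $\phi''(0)>0$, and an example shows that the theorem is false without this condition.

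## 1. Introduction

This paper is concerned with the program

$$\text{minimize } f(x),\ x\in\mathbb R^n,\qquad \text{subject to } g_i(x)\le 0,\ i\in I, \tag{1}$$

with $C^2$ data and finitely many constraints. Its Lagrangian is $L(x,\lambda)=f(x)+\sum_{i\in I}\lambda_ig_i(x)$. A smooth augmented Lagrangian method replaces $g_i$ in $L$ by a rescaled constraint such as $p\,\phi(g_i/p)$. It then minimizes in $x$, updates $\lambda$, and reduces the penalty parameter $p$ if a progress test fails. The main result of Noll and Thevenet [10, Theorem 1] says that near a regular solution the iterates converge linearly and $p$ does not tend to zero.

Results of this kind have a long history. For the quadratic penalty we refer to Bertsekas [2]. Linear convergence at a fixed parameter was obtained for modified barriers by Polyak [12], and for related rescaling methods in [13, 14]. Noll [9] treats matrix inequalities. The proofs in [2, 9, 10, 12] obtain the next iterate from an implicit function theorem, differentiate it, and bound the inverse of a primal-dual Jacobian uniformly as $p\to0$. In [10] this analysis, together with a count of the reductions of $p$, takes ten lemmas. A second approach, developed for the quadratic penalty under weaker hypotheses, rests on stability theory and error bounds for the KKT system [5, 8].

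Our proof uses neither approach. We measure displacements by the norm $|d|_p=(|d|^2+|Ad|^2/p)^{1/2}$, where $A$ is the Jacobian of the active constraints at the solution $x^*$. In this norm the augmented Lagrangian is strongly convex near $x^*$, with a modulus independent of $p$. Its gradient at $x^*$ is explicit, and has dual norm $O(\sqrt p\,|\lambda-\lambda^*|)$. These two facts give existence, uniqueness and an error estimate for the next iterate at the same time. The triangle inequality then shows that the progress test is passed.

Several ingredients are classical. Positivity of the augmented Hessian is the Finsler–Debreu lemma [4]. Closest to our argument is the analysis of the quadratic penalty by Ito and Kunisch [7], who bound the primal error by coercivity and recover the multiplier error from surjectivity of the constraint derivative; see also Hager [6]. Our contribution is to reduce the whole theorem for nonquadratic penalties, including inactive constraints and the adaptive choice of $p$, to one estimate of this type. The proofs below use only calculus and linear algebra.

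Section 2 states the algorithm and the hypotheses. Section 3 contains the complete proof of the main theorem. Section 4 proves the companion result [10, Theorem 2] for a second model, and Section 5 shows that $\phi''(0)>0$ cannot be omitted.

## 2. Preparation

### 2.1. The two models and the algorithm

The augmented Lagrangians studied in [10], which come from [1, 3], are

$$F_1(x,p,\lambda)=f(x)+p\sum_{i\in I}\lambda_i\,\phi\Big(\frac{g_i(x)}{p}\Big),\qquad F_2(x,p,\lambda)=f(x)+p\sum_{i\in I}\lambda_i^2\,\phi\Big(\frac{g_i(x)}{p\lambda_i}\Big).$$

Here $p>0$, and $F_2$ requires $\lambda>0$. The multiplier update $\mu=\mu(x,p,\lambda)$ is

$$\mu_i=\lambda_i\phi'\big(g_i(x)/p\big)\ \text{ for }F_1,\qquad \mu_i=\lambda_i\phi'\big(g_i(x)/(p\lambda_i)\big)\ \text{ for }F_2 .$$

For either model $F$, the chain rule gives

$$F_x(x,p,\lambda)=L_x\big(x,\mu(x,p,\lambda)\big). \tag{2}$$

**Algorithm.** Fix $0<\tau<1$, $c>1$ and a norm $\|\cdot\|$ on $\mathbb R^I$. Starting from $\lambda^1$ and $p_1$, repeat for $k=1,2,\dots$:

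1. Find a local minimum $x_{k+1}$ of $F(\cdot,p_k,\lambda^k)$.
2. Put $\lambda^{k+1}=\mu(x_{k+1},p_k,\lambda^k)$ and $\sigma_k=\|\lambda^{k+1}-\lambda^k\|$.
3. Put $p_{k+1}=p_k$ if $\sigma_k\le\tau\sigma_{k-1}$, and $p_{k+1}=p_k/c$ otherwise.

The number $\sigma_k$ is the progress measure of [10, (10) and (11)]. We let $\sigma_0$ be arbitrary, so the first test may have either outcome. As in [10], the local analysis concerns the iterates obtained by taking $x_{k+1}$ in a specified neighborhood of $x^*$.

### 2.2. Notation

Throughout, $x^*$ is a local minimum of (1) and $(x^*,\lambda^*)$ is a KKT pair. The active and inactive indices at $x^*$ form the sets $I_=$ and $I_<$, either of which may be empty. A vector $z\in\mathbb R^I$ splits accordingly into $z_=$ and $z_<$. In particular, $\lambda^*_<=0$.

The matrix $g'(x)$ has columns $g_i'(x)$, $i\in I$. The matrix $A$ has rows $g_i'(x^*)^T$, $i\in I_=$. We put $B=L_{xx}(x^*,\lambda^*)$, write $|\cdot|$ for Euclidean norms and the associated operator norms, and define

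$$|d|_p=\big(|d|^2+p^{-1}|Ad|^2\big)^{1/2},\qquad\text{so that}\quad |d|\le|d|_p,\quad |Ad|\le\sqrt p\,|d|_p .$$

### 2.3. Hypotheses

The following conditions are assumed in Sections 3 and 4. The function $\phi$ has domain $(-\infty,b)$, where $0<b\le\infty$, and satisfies:

- $(\phi_1)$ $\phi$ is $C^2$, increasing and strictly convex, with $\phi''(0)>0$.
- $(\phi_2)$ $\phi(0)=0$.
- $(\phi_3)$ $\phi'(0)=1$.
- $(\phi_4)$ $t\phi'(t)$ is bounded as $t\to-\infty$.
- $(\phi_5)$ $t^2\phi''(t)$ is bounded as $t\to-\infty$.

The KKT pair satisfies:

- $(H_1)$ Second-order sufficiency: $d^TBd>0$ whenever $Ad=0$ and $d\ne0$.
- $(H_2)$ Strict complementarity: $\lambda_i^*>0$ for $i\in I_=$.
- $(H_3)$ The rows of $A$ are linearly independent.

**Remark.** These are the conditions used in [10]. There the inequality $\phi''(0)>0$ is not listed among the axioms, but is taken to follow from strict convexity in the proof of Lemma 1. It has to be assumed, as Section 5 shows.

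## 3. Convergence for $F_1$

### 3.1. First steps

We begin with two standard estimates, whose constants do not depend on $p$. The first is a form of the Finsler–Debreu lemma.

**Lemma 1.** *Let $D$ be a positive definite diagonal matrix and put $H_p=B+p^{-1}A^TDA$. There are $\gamma>0$ and $\epsilon_0\in(0,1]$ such that $d^TH_pd\ge2\gamma|d|_p^2$ for all $d\in\mathbb R^n$ and $0<p\le\epsilon_0$.*

*Proof.* The matrix $B+\rho A^TA$ is positive definite for some $\rho>0$. Otherwise there are unit vectors $d_j$ with $d_j^TBd_j+j|Ad_j|^2\le0$, and a cluster point $d$ satisfies $Ad=0$ and $d^TBd\le0$, contrary to $(H_1)$. Choose $\gamma>0$ so that all eigenvalues of $B+\rho A^TA$ and of $D$ are at least $3\gamma$. For $p\le\epsilon_0:=\min\{1,\gamma/\rho\}$ we obtain

$$d^TH_pd\ge3\gamma|d|^2+(3\gamma/p-\rho)|Ad|^2\ge2\gamma|d|_p^2.\qquad\square$$

**Lemma 2.** *There are $C>0$ and a neighborhood $\mathcal U_0$ of $x^*$ such that, for every $x\in\mathcal U_0$,*

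$$0\le\phi'\big(g_i(x)/s\big)\le Cs\qquad\text{for all } i\in I_<,\ s>0, \tag{3}$$

$$|\nu-\lambda^*|\le C\big(|x-x^*|+|\nu_<|\big)\qquad\text{for all }\nu\in\mathbb R^I\text{ with }L_x(x,\nu)=0. \tag{4}$$

*Proof.* Near $x^*$ the inactive $g_i$ are bounded above by a negative constant. By $(\phi_4)$, the function $|t|\phi'(t)$ is bounded on $(-\infty,0]$. This gives (3).

By $(H_3)$, the linear map $z\mapsto(g'(x)z,\,z_<)$ is injective for $x=x^*$. It is therefore bounded below, uniformly for $x$ near $x^*$. It sends $\nu-\lambda^*$ to $(-L_x(x,\lambda^*),\,\nu_<)$, and $L_x(x,\lambda^*)=O(|x-x^*|)$. This gives (4). $\square$

The next lemma describes one step of the method for $F=F_1$. Its neighborhoods may depend on the range of $p$, but its constant $K$ does not.

**Lemma 3.** *There are $K,\epsilon_0>0$ with the following property. For every compact interval $P\subset(0,\epsilon_0]$ there are neighborhoods $\mathcal U$ of $x^*$ and $N$ of $\lambda^*$ such that, for $p\in P$ and $\lambda\in N$, the function $F(\cdot,p,\lambda)$ has exactly one critical point $x^+$ in $\mathcal U$. This point is its strict minimum on $\mathcal U$, and with $\lambda^+=\mu(x^+,p,\lambda)$ we have*

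$$|x^+-x^*|+|\lambda^+-\lambda^*|\le K\sqrt p\,|\lambda-\lambda^*|. \tag{5}$$

*Proof.* Apply Lemma 1 with $D=\phi''(0)\operatorname{diag}(\lambda^*_=)$, which is positive definite by $(\phi_1)$ and $(H_2)$. Write $e=|\lambda-\lambda^*|$.

1) *The Hessian near $x^*$.* The matrix

$$F_{xx}(x,p,\lambda)=L_{xx}(x,\mu)+p^{-1}\sum_{i\in I}\lambda_i\phi''\big(g_i(x)/p\big)\,g_i'(x)g_i'(x)^T$$

is defined and continuous near the compact set $\{x^*\}\times P\times\{\lambda^*\}$, and equals $H_p$ on that set. Hence we can choose an open ball $\mathcal U$ with center $x^*$, radius $r$ and closure $\overline{\mathcal U}\subset\mathcal U_0$, and a neighborhood $N$ of $\lambda^*$, such that $|F_{xx}-H_p|\le\gamma$ on $\overline{\mathcal U}\times P\times N$. On this set Lemma 1 gives

$$d^TF_{xx}(x,p,\lambda)\,d\ge\gamma|d|_p^2\qquad\text{for all }d. \tag{6}$$

2) *The gradient at $x^*$.* By $(\phi_3)$, (3) and $\lambda_<^*=0$,

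$$\mu_=(x^*,p,\lambda)=\lambda_=,\qquad |\mu_<(x,p,\lambda)|\le Cpe\quad\text{for }x\in\mathcal U_0. \tag{7}$$

By (2) and $L_x(x^*,\lambda^*)=0$ we have $F_x(x^*,p,\lambda)=g'(x^*)\big(\mu(x^*,p,\lambda)-\lambda^*\big)$. Put $C_1=1+C|g'(x^*)|$. Separating active from inactive indices and using $p\le1$, we get

$$|d^TF_x(x^*,p,\lambda)|\le e\,|Ad|+Cpe\,|g'(x^*)|\,|d|\le C_1\sqrt p\,e\,|d|_p. \tag{8}$$

3) *Conclusion.* Let $x^*+d\in\overline{\mathcal U}$. Integrating (6) along the segment from $x^*$ to $x^*+d$ and using (8) gives the key inequality

$$d^TF_x(x^*+d,p,\lambda)\ \ge\ |d|_p\,\big(\gamma|d|_p-C_1\sqrt p\,e\big). \tag{9}$$

Shrink $N$ so that $C_1e<\gamma r$ on $N$. By (9), the outward derivative of $F(\cdot,p,\lambda)$ is then positive on the boundary of $\mathcal U$. So the minimum over $\overline{\mathcal U}$ is attained at an interior point $x^+$. By (6) the function is strictly convex on $\mathcal U$, so this minimum is strict and is the only critical point.

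For $d=x^+-x^*$ the left side of (9) vanishes, and therefore

$$|x^+-x^*|_p\le(C_1/\gamma)\sqrt p\,e. \tag{10}$$

Finally, $L_x(x^+,\lambda^+)=0$ by (2), so (4) and (7) give

$$|\lambda^+-\lambda^*|\le C\big(|x^+-x^*|+Cpe\big). \tag{11}$$

Thus (5) holds with $K=(1+C)C_1/\gamma+C^2$, which is independent of $P$. $\square$

### 3.2. The penalty parameter and the main theorem

We can now prove [10, Theorem 1], with an explicit form of its last assertion.

**Theorem 1.** *Assume $(\phi_1)$–$(\phi_5)$, including $\phi''(0)>0$, and $(H_1)$–$(H_3)$. For every sufficiently small $\epsilon>0$ there are neighborhoods $\mathcal U$ of $x^*$ and $N$ of $\lambda^*$ such that the algorithm for $F_1$, started from any $\lambda^1\in N$ and $p_1\in(\epsilon/c,\epsilon]$, has the following properties.*

1. *Each $F_1(\cdot,p_k,\lambda^k)$ has exactly one local minimum $x_{k+1}$ in $\mathcal U$, and this minimum is strict.*
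2. *The iterates $x_k$ tend to $x^*$ R-linearly.*
3. *The multipliers $\lambda^k$ remain in $N$ and tend to $\lambda^*$ Q-linearly.*
4. *We have $p_k=p_2\ge p_1/c$ for all $k\ge2$.*

*Proof.* Put $\theta=\tau/3$. Since all norms on $\mathbb R^I$ are equivalent, we can take $\epsilon\le\epsilon_0$ so small that (5) with $p\le\epsilon$ implies

$$|x^+-x^*|+\|\lambda^+-\lambda^*\|\le\theta\,\|\lambda-\lambda^*\|. \tag{12}$$

Apply Lemma 3 with $P=[\epsilon/c^2,\epsilon]$, and shrink $N$ to a $\|\cdot\|$-ball about $\lambda^*$. Write $e_k=\|\lambda^k-\lambda^*\|$. Whenever $(p_k,\lambda^k)\in P\times N$, iteration $k$ is well defined and $e_{k+1}\le\theta e_k$, so $\lambda^{k+1}\in N$.

Whatever the outcome of the first test, $(p_k,\lambda^k)\in P\times N$ for $k=1,2$. Suppose this holds for all indices up to some $k\ge2$. The triangle inequality gives

$$\sigma_k\le e_k+e_{k+1}\le\theta(1+\theta)e_{k-1},\qquad \sigma_{k-1}\ge e_{k-1}-e_k\ge(1-\theta)e_{k-1}.$$

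As $\theta<1/3$, it follows that $\sigma_k\le2\theta\sigma_{k-1}\le\tau\sigma_{k-1}$. Hence $p_{k+1}=p_k$, and the induction continues.

This proves 3 and 4. Assertion 1 now follows from Lemma 3. Assertion 2 follows from (12), which gives $|x_{k+1}-x^*|\le\theta^ke_1$. $\square$

**Remark.** The proof did not use $(\phi_2)$ or $(\phi_5)$. Nor did it need the sharper estimate of [10, Lemma 9], in which $p$ replaces $\sqrt p$ in (5). That estimate can be recovered as follows.

Put $d=x^+-x^*$ and $z=\lambda^+-\lambda^*$. By (10), (7) and (11),

$$|Ad|=O(pe),\qquad |z_<|=O(pe),\qquad |z|=O(|d|+pe),$$

with constants independent of $P$. Multiplying $L_x(x^+,\lambda^*)+g'(x^+)z=0$ by $d^T$ and expanding at $x^*$ gives

$$d^TBd\le|z|\,|Ad|+O(|z_<|\,|d|)+O(|z|\,|d|^2)+o(|d|^2).$$

By (5), after shrinking $N$ the last two terms total at most $\gamma|d|^2$. Lemma 1, applied at the fixed parameter $\epsilon_0$, gives $2\gamma|d|^2\le d^TBd+O(|Ad|^2)$. Hence $|d|^2=O\big(pe(|d|+pe)\big)$, and so $|d|+|z|=O(pe)$.

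## 4. Convergence for $F_2$

Now let $F=F_2$. By $(\phi_1)$ we have $\phi'>0$, so the update keeps the multipliers positive.

### 4.1. First steps

**Lemma 4.** *Lemma 3 holds for $F_2$, with $\lambda$ restricted to the positive vectors in $N$.*

*Proof.* Apply Lemma 1 with $D=\phi''(0)\,\mathrm{Id}$. The Hessian is now

$$F_{xx}(x,p,\lambda)=L_{xx}(x,\mu)+p^{-1}\sum_{i\in I}\phi''(t_i)\,g_i'(x)g_i'(x)^T,\qquad t_i=\frac{g_i(x)}{p\lambda_i}.$$

Let $(x,\lambda)\to(x^*,\lambda^*)$ with $\lambda>0$. Uniformly for $p\in P$, we have $t_i\to0$ for $i\in I_=$ and $t_i\to-\infty$ for $i\in I_<$. By $(\phi_3)$–$(\phi_5)$, it follows that $F_{xx}-H_p\to0$ uniformly for $p\in P$. This yields (6).

Next, (3) with $s=p\lambda_i$ gives

$$0<\mu_i(x,p,\lambda)\le Cp\lambda_i^2\qquad\text{for }i\in I_<,\ x\in\mathcal U_0. \tag{13}$$

So (7) holds as soon as $|\lambda-\lambda^*|\le1$. The rest of the proof of Lemma 3 uses no property of $F$ other than (2), (6) and (7). $\square$

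### 4.2. Speed of convergence

The next result contains [10, Theorem 2]. For its last assertion we use an argument familiar from Perron-type theorems on asymptotically linear recurrences (compare [11]), which we give in full.

**Theorem 2.** *Under the hypotheses of Theorem 1, its conclusions hold for $F_2$, provided $\lambda^1>0$. The inactive multipliers satisfy $\lambda_i^{k+1}\le Cp_k(\lambda_i^k)^2$. Moreover, either $x_k\to x^*$ Q-linearly, or $\lambda^k\to\lambda^*$ Q-superlinearly and $x_k\to x^*$ R-superlinearly.*

*Proof.* The proof of Theorem 1 applies with Lemma 4 in place of Lemma 3. The bound on the inactive multipliers is (13).

For the last assertion, take $\epsilon$ so small that also $2CK\sqrt\epsilon<1$. Put $p=p_2$, $z_k=\lambda^k-\lambda^*$ and $d_k=x_k-x^*$. We may assume that all $z_k$ are nonzero, since otherwise (5) shows that the iteration reaches $(x^*,\lambda^*)$ and stays there.

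1) We first linearize the iteration. By (5), $d_{k+1}=O(|z_k|)$, and by (13), $(z_{k+1})_<=O(|z_k|^2)$. Expand the equation $F_x(x_{k+1},p,\lambda^k)=0$ and the update of the active multipliers about $x^*$. Using $F_{xx}\to H_p$ and (13), we obtain

$$0=A^T(z_k)_=+H_pd_{k+1}+o(|z_k|),\qquad (z_{k+1})_==(z_k)_=+p^{-1}\phi''(0)Ad_{k+1}+o(|z_k|).$$

Hence $z_{k+1}=Mz_k+o(|z_k|)$, where $M$ has active block $\mathrm{Id}-p^{-1}\phi''(0)AH_p^{-1}A^T$ and is zero elsewhere. Since $M$ is symmetric, it is injective on its range. So there is $m>0$ with $|M^2z|\ge m|Mz|$ for all $z$. As $z_{k+2}=M^2z_k+o(|z_k|)$, we get $|z_{k+2}|\ge m|z_{k+1}|-\eta_k|z_k|$ with $0\le\eta_k\to0$. The ratios $q_k=|z_{k+1}|/|z_k|$ therefore satisfy

$$q_{k+1}\ge m-\eta_k/q_k. \tag{14}$$

2) If $q_k\to0$, then $\lambda^k$ converges Q-superlinearly, and $x_k$ converges R-superlinearly by (5).

Otherwise there is $\delta\in(0,m/2)$ such that $q_k\ge\delta$ infinitely often. For large $k$, (14) shows that $q_k\ge\delta$ implies $q_{k+1}\ge\delta$. So $q_k\ge\delta$ for all large $k$, and consequently $(z_k)_<=O(|z_{k-1}|^2)=o(|z_k|)$. Now (4) gives $|z_k|\le2C|d_k|$ for large $k$. With (5) we conclude that

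$$|d_{k+1}|\le K\sqrt\epsilon\,|z_k|\le2CK\sqrt\epsilon\,|d_k|,$$

which is Q-linear convergence of $x_k$. $\square$

## 5. An example

We show that strict convexity of $\phi$ cannot replace $\phi''(0)>0$. The function $\phi(t)=\int_0^t\exp(s^3)\,ds$ is smooth, increasing and strictly convex. It satisfies $(\phi_2)$–$(\phi_5)$, but $\phi''(0)=0$. Consider the program

$$\text{minimize } -x-\tfrac12x^2\qquad\text{subject to } x\le0 .$$

The local minimum $x^*=0$ has multiplier $\lambda^*=1$, and $(H_1)$–$(H_3)$ hold.

Suppose the conclusions of Theorem 1 were true. Then $x_k\to0$, $\lambda^k\to1$ and $\inf_kp_k>0$, so

$$(F_1)_{xx}(x_{k+1},p_k,\lambda^k)=-1+\frac{\lambda^k}{p_k}\,\phi''\Big(\frac{x_{k+1}}{p_k}\Big)\longrightarrow-1 .$$

This is impossible, because each $x_{k+1}$ is a local minimum. The same reasoning applies to $F_2$.
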